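\documentclass{llncs}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage{url}

\begin{document}

\title{Sharp Bounds on the Coalition Resilience of Optimal Colorings in Unweighted Max $k$-Cut Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the \emph{max $k$-cut game} on unweighted graphs. Each node picks one of $k$ colors and earns one unit for every neighbor that picks a different one. A coloring is a $q$-strong equilibrium ($q$-SE) if no group of at most $q$ nodes can change colors so that all of them gain. Carosi, Fioravanti, Gual\`a and Monaco proved that every optimal coloring is a $5$-SE. The guarantee was later raised to $7$, and a recent example shows that it cannot exceed $15$.

We determine its exact value. For $k=3$ every optimal coloring is a $9$-SE, and for no $k\ge 3$ need it be a $10$-SE. For every $k\ge4$ an optimal coloring need not be an $8$-SE. Next, we show that the smallest obstructions require ties: for every $k\ge3$, an optimal coloring is a $9$-SE if it is a strict Nash equilibrium, and an $11$-SE if it is the only optimum up to renaming the colors. Both bounds are tight. Finally, we prove that a coalition of any size that profitably deviates from an optimal coloring induces a subgraph of average degree at least $5$, which is again tight for every $k\ge3$. In particular, optimal colorings of graphs of girth $\rho$ are $2^{\rho-1}$-SE.
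\end{abstract}

\section{Introduction}

In the \emph{max $k$-cut game} the players are the nodes of an undirected graph, and each of them selects a color from $\{1,\dots,k\}$. We deal with unweighted graphs, where the utility of a player is the number of its neighbors whose color differs from its own. One may think of transmitters that choose among $k$ channels, with an edge between any two that can interfere. The sum of the utilities is twice the size of the cut defined by the colors, so the socially optimal colorings are the maximum $k$-cuts.

No single player can gain by leaving an optimal coloring, but a group may be able to. A coloring is a \emph{$q$-strong equilibrium} ($q$-SE) if no coalition of at most $q$ players has a joint move that strictly benefits each of its members. The case $q=1$ is the Nash equilibrium (NE). A coloring that is a $q$-SE for all $q$ is a \emph{strong equilibrium} (SE)~\cite{Aumann}. We ask how large a coalition must be in order to upset an optimal coloring.

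Gourv\`es and Monnot~\cite{GM09,GM10} answered this question for weighted graphs. There, optimal colorings are SE when $k=2$, while for $k\ge3$ they are $3$-SE and need not be $4$-SE. For unweighted graphs, Carosi, Fioravanti, Gual\`a and Monaco~\cite{CFGM} proved that every optimal coloring is a $5$-SE, and conjectured that it is an SE. Garuglieri, Madeo, Mocenni, Palma and Rinaldi~\cite{GMMPR} replaced $5$ by $7$. Recently Gogoi~\cite{Gogoi} refuted the conjecture for every $k\ge3$ with a coalition of $16$ players, without claiming that this size is the smallest possible. So for each $k\ge3$ the right constant was known to lie between $7$ and $15$.

\smallskip
\noindent{\bf Our results.} We close this gap for every $k\ge3$, and we also find the right constant under two natural assumptions that exclude ties. An entry $q$ in the following table means that a coloring of the given kind is a $q$-SE in every unweighted graph, and that for each $k$ in the column there is an unweighted graph in which such a coloring is not a $(q+1)$-SE.

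\begin{center}
\renewcommand{\arraystretch}{1.15}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{lcc}
\hline
Coloring & $k=3$ & $k\ge4$\\
\hline
optimal & $9$ & $7$\\
optimal, and a strict NE & $9$ & $9$\\
the only optimum up to renaming the colors & $11$ & $11$\\
\hline
\end{tabular}
\end{center}

The guarantee $7$ is the result of~\cite{GMMPR}. The guarantees $9$ and $11$ are proved in Sections~\ref{sec:three} and~\ref{sec:ties}, and all the matching examples are given in Section~\ref{sec:tight}. For three colors it follows that a $9$-SE always exists, and the proof shows that one can be computed in polynomial time.

In Section~\ref{sec:sparse} we drop the bound on the number of players. We prove that a coalition that profitably deviates from an optimal coloring induces a subgraph of average degree at least $5$, and that $5$ is best possible for every $k\ge3$. A graph on at most five nodes has average degree at most $4$, so this extends the $5$-SE theorem of~\cite{CFGM} to coalitions of arbitrary size. It also implies that optimal colorings of graphs of girth $\rho$ are $2^{\rho-1}$-SE, where~\cite{CFGM} obtained $(2\rho-3)$-SE.

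The proofs compare the optimal coloring with all the colorings in which only a part of the coalition has moved. This gives one inequality for each subset of the coalition, and the players outside the coalition do not appear in these inequalities. Conversely, every solution of the inequalities yields a graph with an unstable optimal coloring. Thus the guarantees and the examples come from the same extremal problem.

The verification of three examples is deferred to the appendix.

\smallskip
\noindent{\bf Further related work.} Several of our tools have precedents. The case of Lemma~\ref{lem:identity} in which the whole coalition moves is in~\cite{GMMPR} and in~\cite[Lemma~7]{Gogoi}. Bounding the internal conflicts of a coalition through the sizes of its color classes is the method of~\cite{GMMPR}. The complete multipartite graph that fixes the colors in Lemma~\ref{lem:realize} is used as in~\cite[Lemmas~3 and~4]{Gogoi}. In two of our examples, players spread out from one color while others move into it. A deviation of this shape is used in~\cite{CFGM} to show that a profitable deviation can decrease the cut. Proofs of the conjecture of~\cite{CFGM} were announced in~\cite{MMPR,PRM}. That statement is contradicted by the example of~\cite{Gogoi} and by ours, and we do not rely on those papers.

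Nash equilibria of the game are studied in~\cite{Hoefer,KPR}, and the efficiency of strong equilibria in~\cite{FF,GM09,GM10}. For coalitions in the opposite setting, where neighbors wish to agree on a color, see~\cite{Apt}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $G=(V,E)$ is a finite simple unweighted graph, and $K=\{1,\dots,k\}$ with $k\ge2$. A \emph{coloring} is a map $\sigma:V\to K$. The \emph{utility} $\mu_u(\sigma)$ is the number of neighbors $v$ of $u$ with $\sigma(v)\ne\sigma(u)$, and the \emph{cost} of $u$ is the number of its remaining neighbors. The \emph{size of the cut} $S(\sigma)$ is the number of edges whose ends have different colors. A coloring is \emph{optimal} if it maximizes $S$. It is \emph{uniquely optimal} if, in addition, every optimal coloring has the form $\pi\circ\sigma$ for a permutation $\pi$ of $K$.

When one player changes color, its utility and $S$ change by the same amount. Hence an optimal coloring is an NE. We call a coloring a \emph{strict NE} if every unilateral change of color strictly lowers the utility of the player who makes it.

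A nonempty coalition $C\subseteq V$ performs a \emph{strong improvement} from $\sigma$ to $\sigma'$ if the two colorings agree outside $C$ and $\mu_u(\sigma')>\mu_u(\sigma)$ for all $u\in C$. Members who keep their color can be dropped, so we always assume that $\sigma$ and $\sigma'$ differ on all of $C$. We write $G(C)$ for the subgraph induced by $C$. For $X\subseteq C$, we write $\sigma^X$ for the coloring that agrees with $\sigma'$ on $X$ and with $\sigma$ elsewhere.

A \emph{pattern} consists of a graph $H$ on a nonempty node set $U$ and two maps $\alpha,\beta:U\to K$ with $\alpha(u)\ne\beta(u)$ for all $u$. We call $\alpha(u)$ the \emph{source} of $u$, $\beta(u)$ its \emph{target}, and $(\alpha(u),\beta(u))$ its \emph{type}. The pattern of a strong improvement is $G(C)$, with sources given by $\sigma$ and targets given by $\sigma'$. In a pattern,
\begin{itemize}
\item a \emph{split edge} is an edge whose ends have equal sources and different targets;
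\item an \emph{arc} is an ordered pair $(u,v)$ of adjacent nodes with $\beta(u)=\alpha(v)$.
\end{itemize}
For $X\subseteq U$, let $A(X)$ be the number of split edges with both ends in $X$, and let $L(X)$ be the number of arcs $(u,v)$ with $u\in X$ and $v\in U\setminus X$. Put
\[
\varphi(X)=A(X)+L(X)-|X|.
\]

\begin{definition}
A pattern is \emph{admissible} if $\varphi(X)\ge0$ for all $X\subseteq U$. It is \emph{firm} if it is admissible and $\varphi(\{u\})\ge1$ for all $u\in U$. It is \emph{rigid} if $\varphi(X)\ge1$ for all nonempty $X\subseteq U$.
\end{definition}

Every rigid pattern is firm. The next two statements connect these notions with the game.

\begin{lemma}\label{lem:identity}
Let $C$ perform a strong improvement from any coloring $\sigma$ to $\sigma'$. Then, for every $X\subseteq C$,
\[
S(\sigma)-S(\sigma^X)\le\varphi(X).
\]
Equality holds if every member of $C$ gains exactly one unit and no edge of $G(C)$ joins two nodes with the same target.
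\end{lemma}

\begin{proof}
We compute the contribution of each edge $\{u,v\}$ to
\[
D=S(\sigma)-S(\sigma^X)+\sum_{w\in X}\bigl(\mu_w(\sigma')-\mu_w(\sigma)\bigr).
\]
Writing $[\,\cdot\,]$ for the indicator of a condition, let $\varepsilon=[\sigma(u)=\sigma(v)]$ and $\varepsilon'=[\sigma'(u)=\sigma'(v)]$. An edge with no end in $X$ contributes $0$.

If $u,v\in X$, the contribution is $(\varepsilon'-\varepsilon)+2(\varepsilon-\varepsilon')=\varepsilon-\varepsilon'$. It equals $1$ exactly for the split edges, and it is negative only if $u$ and $v$ have the same target.

If $u\in X$ and $v\notin X$, the contribution is
\[
\bigl([\sigma'(u)=\sigma(v)]-\varepsilon\bigr)+(\varepsilon-\varepsilon')
=[\sigma'(u)=\sigma(v)]-[\sigma'(u)=\sigma'(v)].
\]
This vanishes if $v\notin C$. If $v\in C$, it equals $1$ exactly when $(u,v)$ is an arc, and it is negative only if $u$ and $v$ have the same target.

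Thus $D\le A(X)+L(X)$, with equality if no edge of $G(C)$ joins equal targets. Each member of $X$ gains at least one unit, and both claims follow.
\qed
\end{proof}

\begin{proposition}\label{prop:necessary}
The pattern of a strong improvement from an optimal coloring $\sigma$ is admissible. It is firm if $\sigma$ is also a strict NE, and it is rigid if $\sigma$ is uniquely optimal.
\end{proposition}

\begin{proof}
We have $S(\sigma)-S(\sigma^X)\ge0$ for all $X\subseteq C$, and at a strict NE this difference is at least $1$ when $|X|=1$. Lemma~\ref{lem:identity} gives the first two claims.

Suppose that $\sigma$ is uniquely optimal and that $\varphi(X)=0$ for a nonempty $X$. Then $\sigma^X$ is optimal, so $\sigma^X=\pi\circ\sigma$ for a permutation $\pi$. Take $u\in X$. Since $\pi$ moves the color $\sigma(u)$, every node $v$ with $\sigma(v)=\sigma(u)$ belongs to $X$ and satisfies $\sigma'(v)=\pi(\sigma(u))=\sigma'(u)$. Hence the cost of $u$ in $\sigma'$ is at least its cost in $\sigma$, a contradiction.
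\qed
\end{proof}

\section{The existence of a 9-SE for three colors}\label{sec:three}

In this section we show that an admissible pattern on three colors has at least ten nodes. The first step, which works for any number of colors, removes the graph from the problem. Call a pattern \emph{reduced} if its graph is complete and its set of sources equals its set of targets.

\begin{lemma}\label{lem:reduce}
Every admissible (respectively firm, rigid) pattern can be turned into a reduced admissible (respectively firm, rigid) pattern without adding nodes or colors. An admissible pattern uses at least three colors.
\end{lemma}

\begin{proof}
Adding an edge decreases neither $A$ nor $L$, so we may make the graph complete. Since $\varphi(\{u\})=L(\{u\})-1\ge0$, an arc leaves every node. Hence every target is a source. Suppose that some source $i$ is not a target. No arc enters a node with source $i$. Deleting all these nodes therefore leaves a nonempty pattern and does not change $\varphi$ on the subsets of the remaining nodes. We repeat this until the pattern is reduced.

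With only two colors there are no split edges, and $\varphi(U)=-|U|<0$.
\qed
\end{proof}

A reduced pattern is determined by the numbers $m_{ij}$ of nodes of type $(i,j)$. For each color $i$ that it uses, let $n_i=\sum_j m_{ij}\ge1$ be the size of the \emph{class} of nodes with source $i$. Then
\begin{equation}\label{eq:total}
\varphi(U)=\sum_i e_i,\qquad\text{where}\quad e_i=\sum_{j<l}m_{ij}m_{il}-n_i .
\end{equation}
Moreover $\varphi(\{u\})=n_{\beta(u)}-1$. So in a reduced firm pattern every class has at least two nodes.

Now let the colors be $1,2,3$. Then $e_i\le\lfloor n_i^2/4\rfloor-n_i$, that is,
\begin{equation}\label{eq:table}
\setlength{\arraycolsep}{5pt}
\begin{array}{c|rrrrrrr}
n_i&1&2&3&4&5&6&7\\ \hline
\text{upper bound on }e_i&-1&-1&-1&0&1&3&5
\end{array}
\end{equation}
We abbreviate
\[
a=m_{12},\quad b=m_{13},\quad c=m_{21},\quad d=m_{31},\quad r=m_{23},\quad s=m_{32}.
\]
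Let $X_i$ be the set of nodes whose source or target is $i$. The set $X_2$ has $a+s+c+r$ nodes and contains $cr$ split edges. The arcs leaving it are the $cb$ arcs from type $(2,1)$ to type $(1,3)$ and the $rd$ arcs from type $(2,3)$ to type $(3,1)$. Together with the symmetric count for $X_3$, this gives
\begin{align}
\varphi(X_2)&=cr+c(b-1)+r(d-1)-a-s,\label{eq:X2}\\
\varphi(X_3)&=ds+d(a-1)+s(c-1)-b-r.\label{eq:X3}
\end{align}

\begin{proposition}\label{prop:ten}
An admissible pattern that uses at most three colors has at least $10$ nodes.
\end{proposition}

\begin{proof}
Suppose not. By Lemma~\ref{lem:reduce} there is a reduced admissible pattern on the colors $1,2,3$ with at most $9$ nodes. Name the colors so that $n_1\ge n_3\ge n_2$.

We first apply \eqref{eq:table} to $e_1+e_2+e_3\ge0$. Since $n_2\le3$, we have $e_2\le-1$. So some $e_i$ is positive, and $n_1\ge5$. Then $n_3\le3$ as well, and hence $e_1=ab-a-b\ge2$. This implies $n_1\ge6$ and $a,b\ge2$. Consequently $n_2=1$ and $n_3=d+s\le2$.

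If $(c,r)=(0,1)$, then $\varphi(X_2)=d-1-a-s<0$. So $(c,r)=(1,0)$, and \eqref{eq:X2} and \eqref{eq:X3} give
\[
a+s+1\le b\le d(a+s-1).
\]
This forces $d\ge2$, so $d=2$ and $s=0$. Now $a+1\le b\le2(a-1)$, whence $a\ge3$ and $b\ge4$. The pattern has at least $3+4+1+2=10$ nodes, a contradiction.
\qed
\end{proof}

\begin{theorem}\label{thm:nine}
In the max $3$-cut game on an unweighted graph, every optimal coloring is a $9$-SE. Moreover, a $9$-SE can be computed in polynomial time.
\end{theorem}

\begin{proof}
Let $\sigma$ be a coloring whose cut cannot be enlarged by recoloring at most nine nodes. By Lemma~\ref{lem:identity}, a strong improvement from $\sigma$ by at most nine players would have an admissible pattern, which Proposition~\ref{prop:ten} excludes. So $\sigma$ is a $9$-SE.

Every optimal coloring has the stated property. A coloring with this property is also found by local search, which stops after at most $|E|$ improvements and examines $O(|V|^9)$ recolorings in each step.
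\qed
\end{proof}

\section{Optimal colorings without ties}\label{sec:ties}

We now allow any number of colors, and we show that the bound $7$ improves as soon as no player is indifferent between its color and another one. Patterns with more than three colors can be handled by \eqref{eq:total} alone.

\begin{lemma}\label{lem:four}
A reduced admissible pattern that uses at least four colors has at least $8$ nodes. It has at least $11$ nodes if it is firm, and at least $12$ if it is rigid.
\end{lemma}

\begin{proof}
Assume that $|U|\le11$. Since $e_i\le\binom{n_i}{2}-n_i$, we have $e_i\le-1$ for $n_i\le2$ and $e_i\le0$ for $n_i=3$. Some class has at most two nodes, so by $\varphi(U)\ge0$ some other class has at least four. If exactly four colors are used, the split edges of a class form a tripartite graph. In that case $e_i\le5-4=1$ for $n_i=4$, and $e_i\le8-5=3$ for $n_i=5$.

If $|U|\le7$, the class sizes must be $(4,1,1,1)$. Then $\varphi(U)\le-2$, which is impossible.

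If the pattern is firm, every class has at least two nodes. The class sizes are then $(4,2,2,2)$, $(4,3,2,2)$ or $(5,2,2,2)$, and $\varphi(U)$ is at most $-2$, $-1$ or $0$, respectively. Only the last case can occur. There $|U|=11$ and $\varphi(U)=0$, so the pattern is not rigid.
\qed
\end{proof}

The first claim of Lemma~\ref{lem:four}, combined with the previous section, recovers the $7$-SE theorem of~\cite{GMMPR}. It remains to treat rigid patterns on three colors.

\begin{lemma}\label{lem:twelve}
A reduced rigid pattern that uses three colors has at least $12$ nodes.
\end{lemma}

\begin{proof}
Assume that $|U|\le11$, and name the colors so that $n_1\ge n_3\ge n_2\ge2$. Each of $\varphi(U)$, $\varphi(X_2)$ and $\varphi(X_3)$ is at least $1$. We have $n_2\le3$ and $n_3\le4$, so \eqref{eq:table} gives $e_2\le-1$ and $e_3\le0$. Thus $e_1\ge2$ and $n_1\ge6$. It follows that $n_2=2$ and $n_3\in\{2,3\}$.

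Suppose that $n_3=3$. Then $n_1=6$ and $1\le e_1+e_2+e_3\le3-1-1$. Equality throughout requires $a=b=3$, $c=r=1$ and $\{d,s\}=\{1,2\}$. But then $\varphi(X_2)=d-s-1\le0$.

Hence $n_2=n_3=2$ and $n_1\le7$. If $c=r=d=s=1$, then
\[
\varphi(X_2)+\varphi(X_3)=(b-a-1)+(a-b-1)<0 .
\]
So, exchanging the colors $2$ and $3$ if necessary, we may assume that $cr=0$. Then $e_2=-2$ and $e_1\ge4$, which forces $\{a,b\}=\{3,4\}$.

If $(c,r)=(0,2)$, then $\varphi(X_2)=2(d-1)-a-s<0$. If $(c,r)=(2,0)$, then $\varphi(X_2)=2(b-1)-a-s\ge1$ gives $a=3$ and $b=4$. Therefore $\varphi(X_3)=ds+2d+s-4$. For $(d,s)=(2,0),(1,1),(0,2)$ this equals $0,0,-2$, a contradiction in each case.
\qed
\end{proof}

\begin{theorem}\label{thm:ties}
In the max $k$-cut game on an unweighted graph, for any $k$:
\begin{enumerate}
\item[(i)] an optimal coloring that is a strict NE is a $9$-SE;
\item[(ii)] a uniquely optimal coloring is an $11$-SE.
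\end{enumerate}
\end{theorem}

\begin{proof}
Let $C$ perform a strong improvement. Proposition~\ref{prop:necessary} and Lemma~\ref{lem:reduce} yield a reduced pattern with at most $|C|$ nodes and at least three colors. In case (i) it is firm, so $|C|\ge10$ by Proposition~\ref{prop:ten} and Lemma~\ref{lem:four}. In case (ii) it is rigid, so $|C|\ge12$ by Lemmas~\ref{lem:four} and~\ref{lem:twelve}.
\qed
\end{proof}

\section{Tightness of the bounds}\label{sec:tight}

In this section we prove a converse of Proposition~\ref{prop:necessary} and apply it to three small patterns. An edge between two nodes with the same target is not a split edge and carries no arc. Deleting such edges does not change $\varphi$, so the assumption on them in the next lemma costs nothing.

\begin{lemma}\label{lem:realize}
Let $P=(H,\alpha,\beta)$ be an admissible pattern with colors in $K$, in which no edge joins two nodes with the same target. Then there are a connected unweighted graph $G$ and an optimal $k$-coloring $\sigma$ of $G$ that admits a strong improvement with pattern $P$. If $P$ is firm, then $\sigma$ is a strict NE. If $P$ is rigid, then $\sigma$ is uniquely optimal.
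\end{lemma}

\begin{proof}
Let $p=|U|$ and $N=p^2+1$. For $u\in U$, let $d_u$ be the number of neighbors of $u$ in $H$ with source $\alpha(u)$. Take the disjoint union of $H$ and a complete $k$-partite graph with parts $R_1,\dots,R_k$ of size $N$. To obtain $G$, join each $u\in U$ to
\begin{itemize}
\item one node of $R_{\alpha(u)}$,
\item $d_u$ nodes of $R_{\beta(u)}$, and
\item $p+1$ nodes of each of the other parts.
\end{itemize}
Let $\sigma$ and $\sigma'$ both give color $i$ to $R_i$, and let them agree on $U$ with $\alpha$ and $\beta$, respectively. The cost of $u\in U$ is $d_u+1$ in $\sigma$ and $d_u$ in $\sigma'$. So $U$ performs a strong improvement with pattern $P$, and the equality case of Lemma~\ref{lem:identity} gives
\begin{equation}\label{eq:exact}
S(\sigma)-S(\sigma^X)=\varphi(X)\qquad\text{for all }X\subseteq U.
\end{equation}

Let $\tau$ be an optimal coloring of $G$. It has no more monochromatic edges than $\sigma$, hence at most $\binom p2+p<N$. Since $R_i$ is an independent set of size $N$, it contains a node $z_i$ that lies on no monochromatic edge. The nodes $z_1,\dots,z_k$ form a clique, so after renaming the colors we have $\tau(z_i)=i$. A node of $R_j$ is adjacent to every $z_i$ with $i\ne j$, and therefore has color $j$.

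Now a node $u\in U$ pays at most $1+(p-1)=p$ for the color $\alpha(u)$, and at least $p+1$ for any color other than $\alpha(u)$ and $\beta(u)$. As $\tau$ is an NE, we conclude that $\tau=\sigma^X$ for some $X\subseteq U$. By \eqref{eq:exact}, $\sigma$ is optimal, and the optimal colorings are exactly the colorings $\pi\circ\sigma^X$ with $\pi$ a permutation and $\varphi(X)=0$.

If $P$ is rigid, only $X=\emptyset$ qualifies, so $\sigma$ is uniquely optimal. Finally, if $\pi\circ\sigma^X$ differs from $\sigma$ at exactly one node, then $\pi$ is the identity, because $N\ge2$, and so $|X|=1$. For firm $P$ no such coloring is optimal, which means that $\sigma$ is a strict NE.
\qed
\end{proof}

We define three patterns by their nonzero multiplicities. In each of them, two nodes are adjacent if and only if their targets differ.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\setlength{\tabcolsep}{5pt}
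\begin{tabular}{cll}
\hline
Pattern & Multiplicities & Graph\\
\hline
$P_8$ & $m_{12}=m_{13}=2$, \ $m_{14}=m_{21}=m_{31}=m_{41}=1$ & $K_{1,2,2,3}$\\
$P_{10}$ & $m_{12}=m_{13}=3$, \ $m_{21}=m_{23}=1$, \ $m_{31}=2$ & $K_{3,3,4}$\\
$P_{12}$ & $m_{12}=m_{13}=4$, \ $m_{21}=m_{31}=2$ & $K_{4,4,4}$\\
\hline
\end{tabular}
\end{center}

The subscript is the number of nodes. The pattern $P_8$ uses four colors, and the other two use three. The following statement is checked in the appendix.

\begin{proposition}\label{prop:examples}
The pattern $P_8$ is admissible, $P_{10}$ is firm, and $P_{12}$ is rigid.
\end{proposition}

Applying Lemma~\ref{lem:realize} to these patterns, we obtain that the $7$-SE theorem of~\cite{GMMPR} is tight for $k\ge4$, that Theorem~\ref{thm:nine} is tight, and that Theorem~\ref{thm:ties} is tight for $k\ge3$.

\begin{theorem}\label{thm:tight}
There are connected unweighted graphs with:
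\begin{enumerate}
\item[(i)] an optimal $k$-coloring that is not an $8$-SE, for every $k\ge4$;
\item[(ii)] an optimal $k$-coloring that is a strict NE but not a $10$-SE, for every $k\ge3$;
\item[(iii)] a uniquely optimal $k$-coloring that is not a $12$-SE, for every $k\ge3$.
\end{enumerate}
\end{theorem}

\section{Existence of SE in sparse graphs}\label{sec:sparse}

So far we have counted the nodes of an admissible pattern. Counting its edges gives a guarantee against coalitions of every size.

\begin{theorem}\label{thm:density}
Let $C$ perform a strong improvement from an optimal $k$-coloring of an unweighted graph $G$. Then $G(C)$ has at least $\frac52|C|$ edges. For every $k\ge3$ there is an instance in which equality holds.
\end{theorem}

\begin{proof}
The pattern of the improvement is admissible. Put $s_u=\varphi(\{u\})\ge0$, so that exactly $s_u+1$ arcs leave $u$, and write $s(X)=\sum_{u\in X}s_u$. If $I(X)$ is the number of arcs with both ends in $X$, then $\varphi(X)=A(X)+s(X)-I(X)$. Therefore
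\begin{equation}\label{eq:nosplit}
s(X)\ge I(X)\qquad\text{whenever $X$ contains no split edge.}
\end{equation}

Call an edge a \emph{swap edge} if it carries an arc in both directions, and let $W$ be the number of swap edges. Then $|C|+s(C)-W$ edges carry an arc. None of them is a split edge, and there are at least $|C|$ split edges because $\varphi(C)\ge0$. So it suffices to prove that
\begin{equation}\label{eq:goal}
s(C)-W\ge|C|/2 .
\end{equation}

Let $Z$ be the set of nodes $z\in C$ that have $s_z=0$ and lie on no swap edge. Exactly one arc $(z,v)$ leaves such a node. By \eqref{eq:nosplit} applied to $\{z,v\}$ we have $s_v\ge1$, so $v\notin Z$. Partition $C\setminus Z$ into the connected components of the graph formed by the swap edges, single nodes included. For a component $Q$, let $W_Q$ be its number of swap edges, and let $Z_Q$ be the set of nodes of $Z$ whose arc ends in $Q$. The sets $Q\cup Z_Q$ partition $C$. Thus \eqref{eq:goal} follows by summation once we show that
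\begin{equation}\label{eq:component}
s(Q)-W_Q\ge\bigl(|Q|+|Z_Q|\bigr)/2 .
\end{equation}

There are two colors $i,j$ such that every node of $Q$ has type $(i,j)$ or $(j,i)$. Every node of $Z_Q$ then has target $i$ or $j$. Let $Y$ be a largest subset of $Z_Q$ whose nodes have a common target, say $i$. The set $Q\cup Y$ contains no split edge: its nodes with source $i$ all have target $j$, and all its other nodes have target $i$. Since $s(Y)=0$, inequality \eqref{eq:nosplit} gives
\[
s(Q)\ge2W_Q+|Y| .
\]
If $|Q|\ge2$, then $W_Q\ge|Q|-1\ge|Q|/2$ and $|Y|\ge|Z_Q|/2$, which proves \eqref{eq:component}. If $Q=\{v\}$, then $W_Q=0$ and $Y=Z_Q$. Moreover $s_v\ge1$, because $v$ lies on no swap edge and is not in $Z$. So $s_v\ge\max\{1,|Z_Q|\}$, and \eqref{eq:component} holds again.

For equality, take three colors, read modulo $3$. For each color $i$ and each $h\in\{1,2\}$, create a node $u_{i,h}$ of type $(i,i+1)$ and a node $v_{i,h}$ of type $(i+1,i)$. Join these two nodes to each other, and join both of them to $u_{i+1,1}$ and $u_{i+1,2}$. The pattern has $12$ nodes and $30$ edges, and no edge joins equal targets. The edges $\{u_{i,h},v_{i,h}\}$ are swap edges, the edges $\{v_{i,h},u_{i+1,l}\}$ are split edges, and each remaining edge carries the single arc $(u_{i,h},u_{i+1,l})$. Identifying each node with the indicator of its membership in $X$, we obtain
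\[
\varphi(X)=\sum_{i,h}\ \sum_{l=1}^{2}\Bigl(v_{i,h}\,u_{i+1,l}+u_{i,h}(1-u_{i+1,l})-u_{i,h}\,v_{i,h}\Bigr).
\]
Each summand equals $v_{i,h}(1-u_{i,h})$ or $u_{i,h}(1-v_{i,h})$, according to whether $u_{i+1,l}$ is $1$ or $0$. So the pattern is admissible, and Lemma~\ref{lem:realize} realizes it for every $k\ge3$.
\qed
\end{proof}

\subsubsection{Bounded average degree}
If no part of the graph is dense enough to host a deviating coalition, then the conclusion conjectured in~\cite{CFGM} does hold.

\begin{corollary}
If every subgraph of an unweighted graph $G$ has average degree less than $5$, then every optimal $k$-coloring of $G$ is an SE, for any $k$.
\end{corollary}

\subsubsection{Large girth}
It is shown in~\cite{CFGM} that optimal colorings of graphs of girth $\rho$ are $(2\rho-3)$-SE, and hence are SE when $\rho\ge(|V|+3)/2$. Theorem~\ref{thm:density} improves both statements exponentially.

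\begin{corollary}
Let $G$ be an unweighted graph of finite girth $\rho$, and let $k$ be arbitrary. Every optimal $k$-coloring of $G$ is a $q$-SE for all $q<(2^{\rho+1}-2)/3$. In particular it is a $2^{\rho-1}$-SE, and it is an SE if $\rho\ge1+\log_2|V|$.
\end{corollary}

\begin{proof}
We use the following theorem of Alon, Hoory and Linial~\cite{AHL}. A graph of average degree at least $d\ge2$ has at least $2\sum_{i=0}^{t-1}(d-1)^i$ nodes if its girth is at least $2t$, and at least $1+d\sum_{i=0}^{t-1}(d-1)^i$ nodes if its girth is at least $2t+1$.

If $C$ performs a strong improvement from an optimal coloring, this applies to $G(C)$ with $d=5$. It gives $|C|\ge(2^{\rho+1}-2)/3$ for even $\rho$, and $|C|\ge(5\cdot2^{\rho-1}-2)/3\ge(2^{\rho+1}-2)/3$ for odd $\rho$. Finally, $(2^{\rho+1}-2)/3>2^{\rho-1}$ because $\rho\ge3$.
\qed
\end{proof}

\section{Conclusions and future work}

We found the size of the smallest coalition that can profitably leave an optimal coloring of an unweighted graph. It is ten for three colors and eight for four or more. For every $k\ge3$ it is ten if the coloring is a strict NE, and twelve if it is uniquely optimal. Whatever its size, such a coalition has average degree at least five.

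Our examples limit what optimality alone can guarantee. They do not rule out other stable colorings of the same graphs. In particular, we have not decided whether a $10$-SE always exists for $k=3$, or an $8$-SE for $k\ge4$. Theorem~\ref{thm:ties} suggests looking for a rule that breaks ties among optimal colorings, although by Theorem~\ref{thm:tight}(iii) no such rule can go beyond $q=11$. It would also be interesting to know how the constant in Theorem~\ref{thm:density} changes when $G(C)$ has no triangles, since our extremal example contains many.

\appendix
\section*{Appendix A: omitted proofs}

\subsection*{Proof of Proposition~\ref{prop:examples}}

In all three patterns, a node with target $j$ is adjacent to every node with source $j$, and any two nodes with equal sources and different targets are adjacent.

In $P_8$ and $P_{12}$ every type has the form $(1,j)$ or $(j,1)$. Suppose that $X$ contains $x_j$ nodes of type $(1,j)$ and $y_j$ nodes of type $(j,1)$, and put $x=\sum_jx_j$. With $n_1=\sum_j m_{1j}$ we have $A(X)=\sum_{j<l}x_jx_l$ and $L(X)=\sum_jx_j(m_{j1}-y_j)+\sum_jy_j(n_1-x)$. Hence
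\begin{equation}\label{eq:star}
\varphi(X)=\sum_{j<l}x_jx_l+\sum_jx_j(m_{j1}-1)+\sum_jy_j(n_1-1-x-x_j).
\end{equation}

\paragraph{The pattern $P_8$.}
Here $n_1=5$, $m_{j1}=1$, $x_j\le2$ and $y_j\in\{0,1\}$. By \eqref{eq:star},
\[
\varphi(X)\ge A(X)-T,\qquad\text{where}\quad T=\sum_{j=2}^4\max\{0,\;x+x_j-4\}.
\]
If $x\le2$, then $T=0$. The remaining values of $(x_2,x_3,x_4)$ are, up to order, the following.
\[
\setlength{\arraycolsep}{5pt}
\begin{array}{c|ccccc}
&(1,1,1)&(2,1,0)&(2,1,1)&(2,2,0)&(2,2,1)\\ \hline
A(X)&3&2&5&4&8\\
T&0&1&4&4&8
\end{array}
\]
In every case $A(X)\ge T$, so $P_8$ is admissible.

\paragraph{The pattern $P_{12}$.}
Here $0\le x_j\le4$ and $0\le y_j\le2$, and \eqref{eq:star} reads
\[
\varphi(X)=x_2x_3+x_2+x_3+y_2(7-2x_2-x_3)+y_3(7-x_2-2x_3).
\]
Let $X$ be nonempty. If $x=0$, then $\varphi(X)=7(y_2+y_3)\ge7$. Let $x\ge1$. The expression is affine in $y_2$ and in $y_3$, so it suffices to consider $y_2,y_3\in\{0,2\}$. Up to symmetry, the values are
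\begin{align*}
(y_2,y_3)=(0,0):&\quad x_2x_3+x\ge1,\\
(y_2,y_3)=(2,0):&\quad (x_2-1)(x_3-3)+11\ge2,\\
(y_2,y_3)=(2,2):&\quad (5-x_2)(5-x_3)+3\ge4.
\end{align*}
So $P_{12}$ is rigid.

\paragraph{The pattern $P_{10}$.}
Suppose that $X$ contains $u,v,x,t,y$ nodes of the types $(1,2)$, $(1,3)$, $(2,1)$, $(2,3)$, $(3,1)$, respectively. Thus $0\le u,v\le3$, $x,t\in\{0,1\}$ and $0\le y\le2$. We have $A(X)=uv+xt$ and
\[
L(X)=u(2-x-t)+(v+t)(2-y)+(x+y)(6-u-v).
\]
Therefore
\[
\varphi(X)=uv+xt+u(1-x-t)+(v+t)(1-y)+(x+y)(5-u-v).
\]
This is affine in each of $u$ and $v$ separately, so it suffices to consider $u,v\in\{0,3\}$. The values are
\begin{align*}
(u,v)=(0,0):&\quad xt+t+5x+y(5-t),\\
(u,v)=(3,0):&\quad (2-x)(1-t)+1+y(2-t),\\
(u,v)=(0,3):&\quad x(2+t)+(2-y)(1+t)+(1-t),\\
(u,v)=(3,3):&\quad (2-y)(4+t)+(4-x)(4-t)-9.
\end{align*}
All four are nonnegative, so $P_{10}$ is admissible. Each color is the source of at least two nodes, so at least two arcs leave every node $w$, and $\varphi(\{w\})\ge1$. Hence $P_{10}$ is firm.
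\qed

\end{document}
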